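# The Maximal Length of a Stable Pipeline for Conjugate Gradient Basis Recurrences with One Matrix-Vector Product per Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pipelined Conjugate Gradient methods overlap each global reduction with $l$ matrix-vector products. Cools, Cornelis and Vanroose proposed basis recurrences intended to prevent rounding errors from propagating in the Lanczos relation, for any $l$ and at one product per iteration. This work determines how far that goal can be reached. We consider all deterministic recurrences that use one product per iteration and reproduce the Lanczos vectors in exact arithmetic, on problems whose Lanczos coefficients stay within a relative distance $h\le 1/4$ of known constants. If $hl$ exceeds an absolute constant, every such recurrence has worst-case error amplification that grows exponentially in the iteration number, at rate $\Omega(h)$. If $hl$ is below a smaller absolute constant, the amplification can be bounded uniformly in the iteration number, and the best bound is $\exp(\Theta(hl^2))$ up to powers of $l$. A new recurrence with $O(l)$ vector operations per iteration attains this order. Recurrences with shifts fixed in advance are exponentially unstable in the worst case for every $h>0$. The results concern the Lanczos relation, not the final residual or the accuracy of the computed coefficients.

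**Index Terms.** Krylov subspace methods, Pipelining, Conjugate Gradients, Lanczos relation, Numerical stability, Lower bounds.

## 1 Introduction

The Conjugate Gradient method (CG) solves a symmetric positive definite system by alternating sparse matrix-vector products (SPMVs) with dot products. On large parallel machines the global reductions behind the dot products can dominate the run time. Pipelined variants therefore continue to compute while a reduction is in progress. The method of Ghysels and Vanroose [1] overlaps a reduction with one SPMV, and the p($l$)-CG method [2] overlaps it with $l$ SPMVs.

The additional recurrences change the behavior of rounding errors. A central quantity is the gap by which the computed basis fails to satisfy the Lanczos relation. A small gap is a hypothesis of the finite precision theory of Paige [3] and Greenbaum [4]. Error propagation in particular pipelined algorithms has been analyzed by Carson et al. [5], Cools [6] and Greenbaum, Liu and Chen [7]. Chen and Carson [8] improve stability by spending a second SPMV per iteration.

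Cools, Cornelis and Vanroose [9] keep a single SPMV and replace the long basis recurrence of p($l$)-CG by $l$ short ones. Their experiments show a large gain in accuracy. They also argue that the gap then consists of local errors only, whatever the pipeline length.

The present work asks when *any* recurrence with one SPMV per iteration can have this property. The recurrence may choose its shifts adaptively, keep all earlier vectors and perform unlimited scalar work. We show that the answer depends on the fluctuation $h$ of the Lanczos coefficients:

- Amplification that stays bounded during the iteration is possible for $l\le c/h$ and impossible for $l\ge C/h$, where $c$ and $C$ are absolute constants.
- In the first range the optimal amplification is $\exp(\Theta(hl^2))$, up to powers of $l$.
- The recurrences of [9] have unbounded worst-case amplification for every $l\ge1$ and $h>0$.

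The analyses cited above treat specific algorithms. We know of no published lower bound that covers all recurrences. That parameter uncertainty can defeat every feedback law is familiar in control theory [10]. Our tools are the Szegő recurrence [11], layer stripping for the nonlinear Fourier transform [12], and a Gramian feedback in the spirit of [13].

Section 2 defines the class of recurrences and states the main theorem and its limitations. Section 3 proves the lower bounds. Section 4 derives and analyzes the new recurrence, and Section 5 concludes.

## 2 Deep pipelines with arbitrary recurrence relations

### 2.1 Basis recurrences in exact arithmetic

For symmetric $A$ and $\|v_0\|=1$, the Lanczos vectors are $v_j=p_j(A)v_0$, where

$$\delta_jp_{j+1}(x)=(x-\gamma_j)p_j(x)-\delta_{j-1}p_{j-1}(x),\qquad p_0=1,\quad p_{-1}=0. \tag{1}$$

We study coefficients with $|\gamma_j-\gamma|\le h\delta$ and $|\delta_j-\delta|\le h\delta$, where $\gamma$, $\delta>0$ and $0<h\le1/4$ are known. After replacing $A$ by $(A-\gamma I)/\delta$, this reads

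$$|\gamma_j|\le h,\qquad|\delta_j-1|\le h .$$

We call such coefficients *$h$-flat*. Any finite $h$-flat sequence is generated by a tridiagonal matrix with $v_0=e_1$ and spectrum in $I_h=[-2-3h,\,2+3h]$. Adding $6I$ gives a positive definite matrix with condition number below $3$ and the same Lanczos vectors.

**Definition 1.** A *pipeline of length $l$* is a deterministic rule that forms vectors $u_0,u_1,\dots$ and their products with $A$ as follows.

1. The vector $u_t$ is a linear combination of $v_0,Au_0,\dots,Au_{t-1}$, in which the last of these has a nonzero weight.
2. The weights depend on the problem only through the $\gamma_i,\delta_i$ with $i<t-l$.
3. Each $v_j$ is returned as the linear combination of $v_0$ and the products that represents $p_j(A)v_0$. This may happen at any later time.

Condition 1 says that every SPMV extends the Krylov subspace. Thus $u_t=q_t(A)v_0$ with $\deg q_t=t$.

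Condition 2 expresses the overlap. Dot products started after the product $Au_t$ involve polynomials of degree at most $t+1$, so they are functions of the $\gamma_i,\delta_i$ with $i\le t$. They arrive $l$ products later, in time to form $u_{t+l+1}$.

Both versions of p($l$)-CG [2], [9] are pipelines of length $l$. With shifts $\sigma_0,\dots,\sigma_{l-1}$, they use

$$q_t=\prod_{k<t}(x-\sigma_k)\quad(t\le l),\qquad q_t=p_{t-l}\prod_{k<l}(x-\sigma_k)\quad(t>l). \tag{2}$$

### 2.2 Deviation from the Lanczos relation

Bars denote computed vectors. The quantity of interest is

$$\mathrm{gap}_j=A\bar v_j-\gamma_j\bar v_j-\delta_{j-1}\bar v_{j-1}-\delta_j\bar v_{j+1}.$$

Let $\phi_t(q)$ be the coefficient of $q_t$ when a polynomial $q$ is expanded in the basis $q_0,q_1,\dots$. The numbers $\phi_t(p_j)$ are the entries of the inverse basis transformation $G^{-1}$ of [2], [9].

**Lemma 1.** *Suppose that the products are computed as $A\bar u_t+\xi_t$, that the linear combinations are exact, and that the coefficients are unchanged. Then*

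$$\mathrm{gap}_j=-\sum_{t\le j}\phi_t(p_j)\,\xi_t .$$

*Proof.* The polynomials $1,xq_0,xq_1,\dots$ form a basis. Define a linear map by $\mathcal E(1)=v_0$ and $\mathcal E(xq_t)=A\bar u_t+\xi_t$. Then $\bar u_t=\mathcal E(q_t)$ and $\bar v_j=\mathcal E(p_j)$. The linear map $q\mapsto A\mathcal E(q)-\mathcal E(xq)$ sends $q_t$ to $-\xi_t$, and by (1) it sends $p_j$ to $\mathrm{gap}_j$. ∎

The standard error model allows $\|\xi_t\|$ to be of order $\epsilon\|u_t\|$. We therefore define the *amplification* of a pipeline by

$$\mathrm{amp}_m=\sup\ \max_{j\le m}\ \sum_{t\le j}|\phi_t(p_j)|\,\|u_t\|,\qquad \mathrm{amp}_\infty=\sup_m\mathrm{amp}_m ,$$

where the first supremum runs over all $h$-flat coefficients. The term $j=0$ shows that $\mathrm{amp}_m\ge1$. The ordinary Lanczos process has $u_t=v_t$ and $\mathrm{amp}_\infty=1$.

### 2.3 The maximal stable pipeline length

Throughout, $c$ and $C$ denote positive absolute constants.

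**Theorem 1.** *For all $l\ge1$ and $0<h\le1/4$ the following hold.*

**(a)** *If $hl\ge C$, every pipeline of length $l$ has $\mathrm{amp}_m\ge c\,h^2e^{chm}$ for all $m$.*

**(b)** *Every pipeline of length $l$ has $\mathrm{amp}_\infty\ge(2l)^{-C}e^{chl^2}$.*

**(c)** *If $hl\le c$, Algorithm 1 below is a pipeline of length $l$ with $\mathrm{amp}_\infty\le(2l)^{C}e^{Chl^2}$.*

**(d)** *For shifts fixed in advance, the pipeline (2) satisfies the lower bound in (a) with no condition on $hl$.*

Theorem 2 extends (c) to rounding errors in all vector operations.

**Remark 1. Effect of errors on the coefficients.** Each lower bound uses an error in a single product, and this error can be hidden from the dot products. Append a decoupled $1\times1$ block to the tridiagonal matrix and let $\xi_t$ point along the new coordinate. Dot products then change by $O(\epsilon^2)$. For fixed $m$ and small $\epsilon$, admissible rounding errors in the dot products cancel this change, so the algorithm computes the unperturbed coefficients. Appending the endpoints of $I_h$ as further blocks shows that knowing the extreme eigenvalues does not help.

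### 2.4 Scope and limitations

The lower bounds are worst-case statements in the normwise error model. They do not cover restarts or additional SPMVs, as used in [8] and [9, Sec. 3.2]. The gaps enter the true residual weighted by the coordinates of the iterate, which may decay. A large gap therefore need not imply a large final residual.

As in [9, Sec. 4.4], the upper bound concerns the vector recurrences and does not address the accuracy of the computed coefficients. The constants in (a) and (c) are far apart and have not been optimized. No experiments are reported.

## 3 Bounding rounding error propagation from below

The pipeline must commit to $\phi_t$ on $l$ degrees beyond the known coefficients. We construct two continuations of these coefficients that the pipeline cannot yet tell apart, and show that the error grows along one of them.

### 3.1 A family of Lanczos coefficients

Write $x=w+w^{-1}$ and $w=e^{i\theta}$. For a Laurent polynomial $F$ with complex coefficients, let $F^*(w)=F(1/w)$, and let $\deg F$ be the largest modulus of an exponent. The norm $\|\cdot\|_1$ and convolutions refer to the measure $d\theta/2\pi$. Put

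$$[F]=\frac{F-F^*}{w-w^{-1}} .$$

This is a polynomial in $x$ of degree less than $\deg F$. It satisfies $[F^*]=-[F]$ and $[xF]=x[F]$.

Call a real sequence $a_0,a_1,\dots$ *admissible* if

$$a_0=0,\qquad|a_j|\le\sqrt h/2,\qquad|a_{j+1}-a_j|\le h/2 .$$

It defines coefficients $\gamma_j=0$ and $\delta_j=\sqrt{(1-a_j)(1+a_{j+1})}$. These are $h$-flat, since $|\delta_j^2-1|\le3h/4$. With $\rho_j=\sqrt{1-a_j^2}$, consider the Szegő recurrence

$$\Psi_0=w,\qquad\Psi_{j+1}=w\,(\Psi_j+a_j\Psi_j^*)/\rho_j . \tag{3}$$

Then $\deg\Psi_j\le j+1$, and

$$[\Psi_j]=\sqrt{1+a_j}\;p_j . \tag{4}$$

This is a form of the Geronimus relations [11]. To check it, note that (3) gives

$$\rho_j[\Psi_{j+1}]=x[\Psi_j]-(1+a_j)[w^{-1}\Psi_j],\qquad\rho_j[w^{-1}\Psi_{j+1}]=(1-a_j)[\Psi_j].$$

Since $[\Psi_0]=1$ and $[w^{-1}\Psi_0]=0$, the polynomials $[\Psi_j]/\sqrt{1+a_j}$ satisfy (1).

A *history* of length $j\ge1$ is an admissible segment $H=(a_0,\dots,a_{j-1})$ with $a_{j-1}=0$. Let $\phi$ be a linear functional on polynomials that may depend on the sequence. We call it *$l$-delayed* if, for every $j$, its restriction to degrees below $j+l$ depends only on $a_0,\dots,a_{j-1}$. In a pipeline of length $l$, the polynomial $q_t$ depends only on $a_0,\dots,a_{t-l}$. Hence every $\phi_t$ is $l$-delayed.

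For an $l$-delayed $\phi$ and a history $H$ of length $j$, the value

$$S_H(F)=\phi([F\Psi_j]),\qquad\deg F<l,$$

does not depend on how $H$ is continued. The next lemma shows that a large value can be turned into a large gap.

**Lemma 2.** *Suppose that $|\phi(p_i)|\le K$ for all $i<j+l$ and all admissible continuations of $H$. Then $|S_H(F)|\le(8lK/h)\|F\|_1$ whenever $\deg F<l$.*

*Proof.* Continue $H$ by zeros. By (3) and (4), $p_{j+r}=[w^r\Psi_j]$, so $|S_H(w^r)|\le K$ for $0\le r<l$.

Next continue $H$ by $a_j=h/2$, followed by zeros. For $1\le r<l$ this gives

$$\rho_jp_{j+r}=[w^r\Psi_j]-\tfrac h2[w^{-r}\Psi_j],$$

so $|S_H(w^{-r})|\le4K/h$. Finally, $F$ has fewer than $2l$ coefficients, each of modulus at most $\|F\|_1$. ∎

### 3.2 Prescribing a transfer matrix

For real $b_k\in(-1,1)$, define

$$M_k=\frac1{\sqrt{1-b_k^2}}\begin{pmatrix}1&b_k\zeta^k\\ b_k\zeta^{-k}&1\end{pmatrix}.$$

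A product of such matrices has rows $(X,Y)$ and $(Y^*,X^*)$ with $XX^*-YY^*=1$. In particular $|X|\ge1$ on the unit circle.

**Lemma 3.** *For every real polynomial $Y(\zeta)$ of degree less than $d$, there are $b_0,\dots,b_{d-1}\in(-1,1)$ such that $Y$ is the upper right entry of $M_{d-1}\cdots M_0$. With $b_{-1}=b_d=0$, they satisfy*

$$|b_k|\le\|Y\|_1,\qquad|b_k-b_{k-1}|\le\|(1-\zeta)Y\|_1\qquad(0\le k\le d).$$

*Proof.* Existence is classical layer stripping [12, Lecture 1, Thm. 1], which we recall. By the Fejér–Riesz theorem there is a real polynomial $X$ with $XX^*=1+YY^*$, $X(0)>0$ and no zeros in the closed unit disc. The identity forces $\deg X<d$, and the maximum principle gives $|Y/X|<1$ in the disc.

Put $b_0=Y(0)/X(0)$. Then $(X,Y)M_0^{-1}=(\tilde X,\zeta\tilde Y)$, where $(\tilde X,\tilde Y)$ has the same properties and $\deg\tilde Y<d-1$. Conjugation by $\mathrm{diag}(\zeta,1)$ raises the exponent in each $M_k$ by one. Existence follows by induction, ending with the pair $(1,0)$.

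For the bounds, fix $k$. Let $(X',Y')$ and $(X'',Y'')$ be the first rows of $M_{d-1}\cdots M_k$ and $M_{k-1}\cdots M_0$. Put $f_k=\zeta^{-k}Y'/X'$ and $g_k=\zeta^k(Y'')^*/X''$. Multiplying the two factors gives

$$Y=\zeta^kX'(X'')^*\,(f_k+g_k^*).$$

Hence $|f_k+g_k^*|\le|Y|$ on the unit circle. Moreover $f_d=g_0=0$, and

$$f_k=\frac{b_k+\zeta f_{k+1}}{1+b_k\zeta f_{k+1}},\qquad g_{k+1}=\zeta\,\frac{b_k+g_k}{1+b_kg_k}.$$

By induction $f_k$ and $g_k$ are analytic and of modulus below $1$ on the closed disc, with $f_k(0)=b_k$, $g_k(0)=0$ and $g_k'(0)=b_{k-1}$. The mean of $f_k+g_k^*$ over the circle is therefore $b_k$, and the mean of $(1-\zeta)(f_k+g_k^*)$ is $b_k-b_{k-1}$. ∎

The lemma places no separate restriction on $\max|Y|$. Small coefficients can thus produce a tall and narrow resonance.

### 3.3 Growth over one block of iterations

Fix an integer $n\ge h^{-1/2}$ and an $l$-delayed functional with $l>44n$. Define

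$$N(H)=\sup\{|S_H(F)|:\ \deg F\le4n,\ \|F\|_1\le1\}.$$

Let $N'(H)$ be the supremum of $N(H')$ over the histories $H'$ that extend $H$ by at most $40n$ entries. Put $W(\theta)=\sqrt h+|\sin\theta|$.

**Lemma 4.** *For every history $H$ and every $F$ with $\deg F\le8n$,*

$$|S_H(F)|\le\frac{900}{hn}\,N'(H)\,\|WF\|_1 .$$

*Proof.* **Step 1: products.** Let $B=Y(w^2)$, where $Y$ is a polynomial of degree at most $16n-2$. Let $E$ have its exponents in $[-40n,-16n]$. We claim that

$$|S_H(EB)|\le\frac{56}{h}\,N'(H)\,\|E\|_1\|WB\|_1 . \tag{5}$$

Suppose first that $Y$ is real and scaled so that $\|WB\|_1=h/4$. Suppose also that $E=w^{-r}\tilde E^*$, with $\deg\tilde E\le4n$ and $16n\le r\le40n$.

Since $|1-w^2|=2|\sin\theta|$, we have $\|Y\|_1\le\sqrt h/4$ and $\|(1-\zeta)Y\|_1\le h/2$. Apply Lemma 3 with $d=16n-1$. Append $\pm(b_0,\dots,b_{d-1})$ to $H$, followed by $r-d\ge1$ zeros. This gives two histories $H^\pm$.

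Let $j$ be the length of $H$. Iterating (3), with $\zeta=w^{-2}$, yields

$$\Psi^\pm_{j+r}=w^r\big(X(w^{-2})\,\Psi_j\pm B^*\,\Psi_j^*\big).$$

Both polynomials $[\tilde E\Psi^\pm_{j+r}]$ have degree at most $j+44n<j+l$. *The same functional therefore acts on both*, and subtraction gives

$$S_{H^+}(\tilde E)-S_{H^-}(\tilde E)=2\phi([\tilde Ew^rB^*\Psi_j^*])=-2S_H(EB).$$

Thus

$$|S_H(EB)|\le N'(H)\|E\|_1=\frac4hN'(H)\|E\|_1\|WB\|_1 .$$

By homogeneity, the last bound holds for any scaling of $Y$.

For complex $Y$, separate the real and imaginary parts of its coefficients. Since $W$ is even, this costs a factor $2$.

For general $E$, multiply the coefficient of $w^k$ by the seven hat functions $\max(0,1-|k+r|/(4n))$, where $r=16n,20n,\dots,40n$. They sum to one on $[-40n,-16n]$. Each multiplication is a convolution with a modulated Fejér kernel, so it does not increase $\|E\|_1$. Each piece has the special form treated above. This proves (5).

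**Step 2: averaging over frequencies.** Let

$$\Delta_n(\theta)=\Big(\frac{\sin n\theta}{n\sin\theta}\Big)^2,\qquad J=\Delta_n^2,\qquad J_\omega(\theta)=J(\theta-\omega).$$

The Laurent polynomial $J$ has only even exponents and degree $4n-4$. We have $0\le\Delta_n\le1$, $\|\Delta_n\|_1=1/n$ and $|\sin\theta|\Delta_n^{1/2}\le1/n$. Hence

$$\|J\|_1\le\frac1n,\qquad\|J\sin\theta\|_1\le\frac1{n^2},\qquad\|J^2\|_1\ge\frac1{4n}.$$

The last bound holds by Parseval's identity and the Cauchy–Schwarz inequality, because $J$ has fewer than $4n$ nonzero coefficients and they sum to one. From $W(\theta)\le W(\omega)+|\sin(\theta-\omega)|$ and $W\ge1/n$, we obtain $W*J\le2W/n$.

Now write

$$\|J^2\|_1\,F=\int_0^{2\pi}\big(w^{-28n}FJ_\omega\big)\big(w^{28n}J_\omega\big)\frac{d\omega}{2\pi}.$$

Applying (5) under the integral gives

$$|S_H(F)|\le4n\cdot\frac{56}h\,N'(H)\,\|(W*J*J)F\|_1\le\frac{896}{hn}\,N'(H)\,\|WF\|_1 .\qquad∎$$

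### 3.4 Exponential growth in the iteration number

*Proof of Theorem 1(a).* Put $n=\lceil5000/h\rceil$ and assume $l\ge45n$. The functional $\phi=\|u_0\|\phi_0$ is then $45n$-delayed, and $|\phi(1)|=1$.

For $H=(0)$ we have $\Psi_1=w^2$, so $N(H)\ge|S_H(w^{-1})|=1$. Since $W\le3/2$, Lemma 4 gives $N'(H)\ge3N(H)$ for every history. For each $k$ there is therefore a history of length at most $1+40nk$ with $N\ge2^k$.

Lemma 2, applied with delay $45n$, now shows that

$$\mathrm{amp}_m\ge\frac{h\,2^k}{360\,n}\qquad\text{whenever } m\ge1+40nk+45n .$$

Since $n$ is of order $1/h$, this is the claim. For $m\le45n$ the claim follows from $\mathrm{amp}_m\ge1$. ∎

*Proof of Theorem 1(d).* In (2) we have $q_0=1$ and $q_t(\sigma_0)=0$ for all $t\ge1$. Hence $\phi_0(q)=q(\sigma_0)$. This functional does not depend on the coefficients, so it is $45n$-delayed whatever the pipeline length. The preceding proof applies. ∎

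**Remark 2. Relation to the analysis in [9].** By Lemma 1, the two versions of p($l$)-CG propagate SPMV errors through the same matrix $G^{-1}$. By part (d), its entries can grow exponentially. The conclusion of [9, Sec. 4.4] therefore does not hold in general. The $O(\epsilon)$ term in Lemma 1 of that paper is not uniform in the iteration number, because the defects between neighboring auxiliary bases obey the Lanczos recurrence evaluated at the shifts. This does not conflict with the experiments reported there.

### 3.5 Exponential growth in the pipeline length

Near $\sin\theta=0$, which corresponds to the ends of the spectrum, the weight $W$ is small. Lemma 4 then forces growth even if $hl$ is small. We isolate this region with a polynomial filter.

*Proof of Theorem 1(b).* Assume that $K=\mathrm{amp}_\infty$ is finite, and put $n=\lfloor l/48\rfloor$. We may assume that $n\ge1$ and $hn^2\ge C_0\log(2n)$ for a large absolute constant $C_0$, since otherwise the claim follows from $K\ge1$. By the proof of (a), finiteness of $K$ implies $hn\le10^4$.

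**The filter.** Put

$$\nu=\Big\lceil\frac{10^5}{hn}\Big\rceil,\qquad s=\frac2\nu,\qquad k=\Big\lfloor\frac n\nu\Big\rfloor,\qquad Q=\Delta_\nu^k,\qquad\eta=5n\,4^{-k}.$$

For $C_0$ large, $k\ge chn^2$ and $\eta\le1/n$. The function $Q$ is a polynomial in $x$ of degree at most $2n$. It takes values in $[0,1]$ on the circle, equals $1$ at $\theta=0$, and is at most $4^{-k}$ where $|\sin\theta|\ge s$. Its Fourier coefficients sum to one, so $\|Q\|_1\ge1/(5n)$.

Let $\chi$ be the convolution of $Q/\|Q\|_1$ with the indicator function of $\{|\sin\theta|\le2s\}$. Then $\deg\chi\le2n$ and $0\le\chi\le1$. Also $1-\chi\le\eta$ where $|\sin\theta|\le s$, and $\chi\le\eta$ where $|\sin\theta|\ge3s$. For $C_0$ large it follows that, on the whole circle,

$$Q(1-\chi)\le\eta,\qquad W\chi\le\sqrt h+3s+\eta\le\frac{hn}{1800}. \tag{6}$$

**The perturbed product.** Let $H_0$ consist of $2n+1$ zeros, and consider only sequences that extend $H_0$. This fixes $p_t$, $q_t$ and $\|u_t\|$ for $t\le2n$.

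At $x=2$ we have $p_t=t+1$ for these $t$, and $Q=1$. Expanding $Q$ in the $p_t$ and applying the Cauchy–Schwarz inequality gives $\|Q(A)v_0\|\ge(3n)^{-3/2}$. Since $Q(A)v_0=\sum_{t\le2n}\phi_t(Q)u_t$, there is a $t\le2n$ for which $\phi=\|u_t\|\phi_t$ satisfies

$$|\phi(Q)|\ge(3n)^{-5/2}.$$

By the definition of $K$, we have $|\phi(p_i)|\le K$ for all $i$ and all admissible continuations.

**The filtered functional.** The functional $\tilde\phi(q)=\phi(Qq)$ is $46n$-delayed, and $\tilde S_H(F)=S_H(QF)$. Let $N_*$ be the supremum of $\tilde N(H)$ over all histories that extend $H_0$. It is finite by Lemma 2, and

$$N_*\ge|\tilde S_{H_0}(w^{-2n-1})|=|\phi(Q)|\ge(3n)^{-5/2}.$$

Let $\deg F\le4n$ and $\|F\|_1\le1$. Using Lemma 4 for $\tilde\phi$, Lemma 2 for $\phi$, and (6), we get

$$|\tilde S_H(F)|\le|\tilde S_H(\chi F)|+|S_H(Q(1-\chi)F)|\le\tfrac12N_*+8lK\eta/h .$$

Hence $N_*\le16lK\eta/h$, and so

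$$K\ge\frac{h\,4^k}{80\,l\,n\,(3n)^{5/2}} .$$

Since $h\ge n^{-2}$, $k\ge chn^2$ and $n\le l\le96n$, the claim follows. ∎

## 4 Deriving damped recurrence relations

### 4.1 Derivation of the algorithm

Assume $hl\le2^{-12}$. The construction uses shifts that keep away from the ends of the spectrum. It also changes the vector to which $A$ is applied, in such a way that earlier errors decay.

**The shifts.** Put $L=l+1$, $R=4L$ and $k_0=\lfloor256\,hL^2\rfloor$, so that $k_0\le L/8$. Start from the angles $\theta_k=\pi k/L$ for $1\le k\le l$. Replace the first and last $k_0$ of them by

$$\theta_k=\pi(k+k_0-\tfrac12)/L,\qquad\theta_{L-k}=\pi-\theta_k\qquad(1\le k\le k_0).$$

The set $\Lambda=\{e^{\pm i\theta_k}\}$ then consists of $2l$ distinct $R$-th roots of unity, and

$$\sin\theta_k\ge(2k_0+1)/L\ge256\,hL. \tag{7}$$

Let $\sigma_k=2\cos\theta_k$, $P=\prod_{k=1}^l(x-\sigma_k)$ and $P_k=P/(x-\sigma_k)$. Lagrange interpolation gives $\sum_kP_k/P'(\sigma_k)=1$.

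**The feedback.** Let $\varrho=2^{-1/R}$ and $D=\mathrm{diag}(\lambda)_{\lambda\in\Lambda}$. Define the Hermitian matrix

$$\Omega_{\lambda\mu}=\sum_{t=0}^{R-1}(\varrho\bar\lambda\mu)^t=\frac1{2(1-\varrho\bar\lambda\mu)},\qquad\lambda,\mu\in\Lambda .$$

The vectors $(\mu^t)_{0\le t<R}$ are orthogonal with squared norm $R$, so the eigenvalues of $\Omega$ lie in $[R/2,R]$. Comparing entries gives $D\Omega-\varrho\,\Omega D=\frac12D\mathbf 1\mathbf 1^T$. With $\kappa^T=\frac12\mathbf 1^T\Omega^{-1}$, we obtain

$$D-D\mathbf 1\kappa^T=\Omega\,(\varrho D)\,\Omega^{-1},\qquad\|\mathbf 1\kappa^T\|\le\tfrac12 . \tag{8}$$

By symmetry, $\kappa_{\bar\lambda}=\overline{\kappa_\lambda}$. For $\lambda=e^{i\theta_k}$, put $\alpha_k=2\,\mathrm{Re}(\lambda\kappa_\lambda)$ and $\beta_k=-2\,\mathrm{Re}\,\kappa_\lambda$.

> **Algorithm 1: Damped pipeline of length $l$**
>
> Generate $T_t(A/2)v_0$ for $t\le l$ by the Chebyshev recurrence. Combine these vectors into $y_{k,0}=P_k(A)v_0$ and $z_0=P(A)v_0$. Set $y_{k,-1}=z_{-1}=0$ and $\delta_{-1}=1$.
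>
> For $j=0,1,2,\dots$:
>
> 1. $v_j=\sum_ky_{k,j}/P'(\sigma_k)$
> 2. $u_{j+l}=z_j+\sum_k(\alpha_ky_{k,j}+\beta_ky_{k,j-1})$
> 3. $s_j=Au_{j+l}-\sum_k\big(\alpha_k(\sigma_ky_{k,j}+z_j)+\beta_k(\sigma_ky_{k,j-1}+z_{j-1})\big)$
> 4. $y_{k,j+1}=\big(z_j+(\sigma_k-\gamma_j)y_{k,j}-\delta_{j-1}y_{k,j-1}\big)/\delta_j$ for $k=1,\dots,l$
> 5. $z_{j+1}=(s_j-\gamma_jz_j-\delta_{j-1}z_{j-1})/\delta_j$

In exact arithmetic, induction gives $y_{k,j}=P_k(A)v_j$, $z_j=P(A)v_j$ and $s_j=Az_j$. The vector $u_{j+l}$ corresponds to a polynomial of degree $j+l$ and uses only coefficients of index below $j$. Algorithm 1 is thus a pipeline of length $l$.

**Example 1.** For $l=1$ we have $\sigma_1=\alpha_1=0$ and $\beta_1=\varrho^2-1$. The matrix is applied to $z_j-(1-\varrho^2)v_{j-1}$, whereas p(1)-CG applies it to $z_j$.

### 4.2 Work and storage

An iteration takes one SPMV and $O(l)$ vector operations, and it stores $2l+O(1)$ vectors. In exact arithmetic two dot products per iteration suffice. Indeed, $(u_t,Au_t)$ and $(Au_t,Au_t)$ supply the moments of order $2t+1$ and $2t+2$, and hence $\gamma_t$ and $\delta_t$. These coefficients are first needed $l$ SPMVs later. The CG iterates follow from the $v_j$ by the usual updates [9, Sec. 2.1].

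### 4.3 Rounding error analysis

In this section $\Gamma$ denotes a quantity of the form $(2l)^Ce^{Chl^2}$, where $C$ may change from one occurrence to the next. For $i\ne k$, write $P_{ik}=P_k/(x-\sigma_i)$.

**Lemma 5.** *The polynomials $P$, $P_k$ and $P_{ik}$ are bounded by $\Gamma$ on $I_h$, and $|P'(\sigma_k)|\ge1/\Gamma$.*

*Proof.* Let $U=\sin L\theta/\sin\theta$ be the monic polynomial belonging to the unmodified angles. Consider $\theta=\pi\tau/L\in(0,\pi/2)$ with $\tau\in\frac14+\frac12\mathbb Z$. There $2^{-1/2}\le|U|\le2L$, and

$$\frac PU=\prod_{k=1}^{k_0}\frac{\sin^2\theta_k-\sin^2\theta}{\sin^2(\pi k/L)-\sin^2\theta}.$$

For $0\le a\le\pi/4$, the quantity $|\sin^2a-\sin^2\theta|$ is within a constant factor of $|a^2-\theta^2|$. Up to a factor $e^{O(k_0)}$, the modulus of $P/U$ is therefore a quotient of two products $\prod_{k\le k_0}|\tau^2-\tau_k^2|$. In each product the $\tau_k$ lie in $[0,2k_0]$, have spacing $1$, and are at least $1/4$ away from $\tau$.

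Any such product equals $e^{O(k_0)}(\tau+k_0)^{2k_0}$. The upper bound holds factor by factor, and so does the lower bound if $\tau\ge4k_0$. If $\tau<4k_0$, the $i$-th smallest distance $|\tau-\tau_k|$ is at least $i/4$, so the product is at least $(4^{-k_0}k_0!)^2$, which suffices.

By symmetry, $1/\Gamma\le|P|\le\Gamma$ at all zeros of $T_{2L}(x/2)$. Chebyshev interpolation extends the upper bound to $[-2,2]$. Passing to $I_h$ costs at most a factor $T_l(1+3h/2)\le e^{l\sqrt{3h}}\le e^{1+hl^2}$. The mean value theorem and Markov's inequality then bound $P_k$ and $P_{ik}$.

Finally, $|P'(\sigma_k)|$ is the product of $|e^{i\theta_k}-\lambda|$ over $\lambda\in\Lambda\setminus\{e^{\pm i\theta_k}\}$. Move $\theta_k$ by $\pi/R$, which leads to one of the zeros $x'$ above. A factor whose $\lambda$ is $d$ grid points away grows by at most $1+1/d$, and there are at most two factors for each $d\le R/2$. Hence $|P(x')|\le4|P_k(x')|\le4R^2|P'(\sigma_k)|$. ∎

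We use the normwise error model. The errors in $Av$, $\alpha v$ and $v+v'$ are at most $\epsilon\|A\|\|v\|$, $\epsilon|\alpha|\|v\|$ and $\epsilon(\|v\|+\|v'\|)$, respectively. Dimension and sparsity factors, and the effect of the normalization in Section 2.1, are included in $\epsilon$.

**Theorem 2.** *Let $hl\le2^{-12}$ and let $A$ be symmetric with spectrum in $I_h$. Run Algorithm 1 in finite precision with any $h$-flat coefficients, which need not be the exact Lanczos coefficients. There is a $\Gamma=(2l)^Ce^{Chl^2}$ such that, if $\Gamma\epsilon\le1$, then for all $j$*

$$\|\mathrm{gap}_j\|\le\Gamma\epsilon\,\max_{i\le j}\|\bar v_i\| .$$

*Proof.* Define the defects $e_{k,j}=(A-\sigma_k)\bar y_{k,j}-\bar z_j$. Let $Z_j$ be the largest norm of a vector $\bar y_{k,i}$ or $\bar z_i$ with $i\le j$.

**The start.** Errors in the Chebyshev recurrence are propagated by Chebyshev polynomials of the second kind of degree below $l$, which are bounded by $\Gamma$ on $I_h$. By Lemma 5, the Chebyshev coefficients of $P$ and $P_k$ are bounded by $\Gamma$. Thus $\|e_{k,0}\|\le\Gamma\epsilon$ and $\|\bar v_0\|\ge1/2$. Also $e_{k,-1}=0$.

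**The defect recurrence.** Put $F_j=\sum_k(\alpha_ke_{k,j}+\beta_ke_{k,j-1})$. Lines 2 and 3 give $\bar s_j=A\bar z_j+F_j$, up to local errors. Lines 4 and 5 then give

$$\delta_je_{k,j+1}=(\sigma_k-\gamma_j)e_{k,j}-\delta_{j-1}e_{k,j-1}-F_j+\xi_{k,j},\qquad\|\xi_{k,j}\|\le\Gamma\epsilon Z_j . \tag{9}$$

For $\lambda=e^{\pm i\theta_k}$, put $\psi_{\lambda,j}=\lambda e_{k,j}-e_{k,j-1}$. Stack these vectors into $\psi_j$, on which the matrices in (8) act through the index $\lambda$. Then $F_j=\kappa^T\psi_j$, and

$$\max(\|e_{k,j}\|,\|e_{k,j-1}\|)\le\|\psi_{\lambda,j}\|/\sin\theta_k .$$

**Contraction.** If $\gamma_j=0$ and $\delta_j=\delta_{j-1}=1$, the homogeneous part of (9) reads $\psi_{j+1}=(D-D\mathbf 1\kappa^T)\psi_j$. In general, after division by $\delta_j$, the coefficients of $e_{k,j}$, $e_{k,j-1}$ and $F_j$ differ from this case by at most $4h$, $8h/3$ and $4h/3$. By (7) and (8), the update is perturbed by an operator of norm at most

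$$\frac{8h}{\min_k\sin\theta_k}\le\frac1{8R}.$$

The condition number of $\Omega$ is at most $2$, and $\varrho\le1-1/(2R)$. In the norm $\|\Omega^{-1}\psi\|$, every step therefore contracts by the factor

$$\varrho+\frac1{4R}\le1-\frac1{4R}.$$

Summing the geometric series gives

$$\max_k\max_{i\le j}\|e_{k,i}\|\le\Gamma\epsilon\,(1+Z_j). \tag{10}$$

**Size of the stored vectors.** Let $v=\sum_i\bar y_{i,j}/P'(\sigma_i)$, which differs from $\bar v_j$ by at most $\Gamma\epsilon Z_j$. The definition of the defects and the Lagrange identity yield

$$P(A)v=\bar z_j+\sum_i\frac{P_i(A)e_{i,j}}{P'(\sigma_i)},\qquad P_k(A)v=\bar y_{k,j}+\sum_{i\ne k}\frac{P_{ik}(A)(e_{i,j}-e_{k,j})}{P'(\sigma_i)} .$$

With Lemma 5 and (10), this gives $Z_j\le\Gamma\max_{i\le j}\|\bar v_i\|+\Gamma\epsilon(1+Z_j)$. The hypothesis on $\epsilon$ lets us absorb the last term, so $Z_j\le\Gamma\max_{i\le j}\|\bar v_i\|$.

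By lines 1 and 4, $\mathrm{gap}_j=\sum_ke_{k,j}/P'(\sigma_k)$ up to local errors of size $\Gamma\epsilon Z_j$. Together with (10), this proves the theorem. ∎

*Proof of Theorem 1(c).* Apply Theorem 2 to a sufficiently large tridiagonal matrix with the given coefficients. Perturb only the products, along a common direction and with the signs of $\phi_t(p_j)$. Use Lemma 1 and let $\epsilon\to0$, so that $\|\bar v_i\|\to1$. ∎

**Remark 3. The growth rate beyond the threshold.** For arbitrary $l$ and $h\le1/4$, run Algorithm 1 with $k_0=\lfloor L/8\rfloor$. Then $\sin\theta_k\ge1/8$, and the factor per step in the proof above is at most $\varrho+128h$. This gives $\mathrm{amp}_m\le C_l\,e^{Chm}$, with $C_l$ depending only on $l$. The exponent in Theorem 1(a) thus has the right order.

## 5 Conclusions

For deterministic recurrences with one SPMV per iteration, the pipeline length at which errors in the Lanczos relation can be kept bounded is limited by the fluctuation $h$ of the Lanczos coefficients. The limit is of order $1/h$. Below it, the optimal amplification is $\exp(\Theta(hl^2))$ up to powers of $l$. In particular, keeping $\epsilon\cdot\mathrm{amp}_\infty\le1$ requires $hl^2=O(\log(2l/\epsilon))$. Shifts fixed in advance never achieve bounded amplification on this class, whereas a damped recurrence attains the optimal order with the same order of work as p($l$)-CG.

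The value of the critical constant for $hl$ remains open. So does a finite precision analysis of Algorithm 1 that includes the computation of the coefficients.

## References

[1] P. Ghysels and W. Vanroose. Hiding global synchronization latency in the preconditioned Conjugate Gradient algorithm. *Parallel Computing* 40, 2014.

[2] J. Cornelis, S. Cools and W. Vanroose. The communication-hiding Conjugate Gradient method with deep pipelines. arXiv:1801.04728.

[3] C. C. Paige. Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix. *J. Inst. Math. Appl.* 18, 1976.

[4] A. Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113, 1989.

[5] E. Carson, M. Rozložník, Z. Strakoš, P. Tichý and M. Tůma. The numerical stability analysis of pipelined Conjugate Gradient methods: historical context and methodology. *SIAM J. Sci. Comput.* 40, 2018.

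[6] S. Cools. Numerical analysis of the maximal attainable accuracy in communication hiding pipelined Conjugate Gradient methods. arXiv:1804.02962.

[7] A. Greenbaum, H. Liu and T. Chen. On the convergence rate of variants of the conjugate gradient algorithm in finite precision arithmetic. *SIAM J. Sci. Comput.* 43, 2021.

[8] T. Chen and E. Carson. Predict-and-recompute conjugate gradient variants. *SIAM J. Sci. Comput.* 42, 2020.

[9] S. Cools, J. Cornelis and W. Vanroose. Numerically stable recurrence relations for the communication hiding pipelined Conjugate Gradient method. arXiv:1902.03100.

[10] M. Athans, R. Ku and S. B. Gershwin. The uncertainty threshold principle. *IEEE Trans. Automat. Control* 22, 1977.

[11] B. Simon. *Orthogonal Polynomials on the Unit Circle*. American Mathematical Society, 2005.

[12] T. Tao and C. Thiele. Nonlinear Fourier analysis. arXiv:1201.5129.

[13] D. L. Kleinman. Stabilizing a discrete, constant, linear system with application to iterative methods for solving the Riccati equation. *IEEE Trans. Automat. Control* 19, 1974.
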